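# Almost Everywhere Smooth Objectives and Unbiased Gradients for Recursive Probabilistic Programs with Exponential Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based inference presupposes that the expected value of a probabilistic program can be differentiated. We derive this from a condition on running time. Our language is higher-order, has unrestricted recursion and unrestricted guards, and samples from densities that have bounded derivatives on an interval.

Suppose that, uniformly in the parameters, the running time has a sufficiently large exponential moment, and that the samples and the result have sufficiently many moments. Here $U$ calls to exp or log are charged $U^2$. We prove that the expected value is differentiable almost everywhere. If all these moments are finite, it has Taylor expansions of every order almost everywhere. The exponential scale cannot be weakened.

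Under hypotheses of the same form, we give a gradient estimator that is unbiased and has finite variance at almost every parameter. For programs with polynomial arithmetic, it uses a finite expected number of real operations. The constants are large, and we do not claim convergence of stochastic gradient descent.

## 1 Introduction

A probabilistic program describes a statistical model by simulating it. Variational inference, like policy search and simulation optimisation, tunes parameters $\theta$ of such a program $M$ in order to optimise the *objective*
$$F(\theta)=\mathbb E[\text{result of }M\text{ at }\theta].$$
The usual method follows Monte Carlo estimates of $\nabla F$. It needs the gradient to exist, and it needs an unbiased estimator of finite variance.

**Conditionals.** Differentiating a single execution ignores the movement of the boundaries between branches, so the result is biased. Lee, Yu and Yang [16] add the missing boundary terms and show how to sample them for affine guards. Khajwal, Ong and Wagner [12] replace conditionals by sigmoids and prove that the smoothed objective converges. Their type system admits only *safe* guards, which depend on $\theta$ through a diffeomorphic transformation of the samples. Their language has no recursion. They ask for a treatment of more programs, and of recursive ones in particular.

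**Recursion.** Ordinary simulations violate both restrictions.

*Example 1.* A population is updated at the arrivals of a Poisson process and restocked when it falls below a threshold. The following program counts the restockings up to time 1.

```
rec count t x.
  let t' = t + sample_Exp in
  if 1 − t' < 0 then 0 else
    let x' = θ1·x·(1 − x) + x·sample_Normal in
    if x' − θ2 < 0 then 1 + count t' θ3 else count t' x'
```

It is started at $t=0$, $x=\theta_3$. The number of samples, the number of conditionals and the degrees of the guards are all unbounded.

One would like to write $F$ as a sum over execution paths and differentiate term by term. Long paths are improbable, but this does not make their boundary terms small.

*Example 2.* For a standard normal $s$, the guard $(s-\theta)^2-\varepsilon^2<0$ holds with probability $O(\varepsilon)$. Each of its two boundary points contributes a term of order 1 to the derivative. Only their sum is small.

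We show that such cancellation occurs in every program, for most $\theta$, at a cost only *singly* exponential in the length of the path. Since a path of length $\ell$ may draw $\ell$ samples, the doubly exponential bounds of cylindrical decomposition would not cover Example 1.

### Informal Approach

We smooth the indicator of each path and reparameterise the samples so that the smoothed indicator changes as slowly as possible with $\theta$. The velocity of this reparameterisation solves a least-squares problem. By reverse-mode differentiation, its optimality conditions are only a constant factor larger than the path itself. Counting solutions of these conditions shows that the velocity is moderate outside a small set of parameters, however sharp the smoothing is. The construction can be iterated, which bounds derivatives of every order.

### Contributions

All results assume the regularity of densities in Assumption 1. The moment condition is defined in Section 2.1.

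1. For every $k$, a sufficiently large moment implies that $F$ has a Taylor expansion of order $k$ almost everywhere (Theorem 1). The required exponent depends only on $k$.
2. The exponent must grow at least linearly in $k$. In particular, a running time with a geometric tail does not ensure differentiability at even one point (Proposition 1).
3. For any family of smoothings that satisfies the moment condition uniformly, convergence of objectives implies convergence of gradients in measure (Corollary 1).
4. A sufficiently large moment yields an unbiased gradient estimator of finite variance at almost every $\theta$. For polynomial arithmetic its expected cost is finite (Theorem 2).

Guards may be nested, singular or repeated, and may depend directly on the parameters.

*Outline.* Section 2 presents the language and decomposes the objective. Section 3 collects geometric tools. Section 4 proves smoothness, and Section 5 treats the estimator. Related work is discussed in Section 6. Three supporting proofs are in the appendices.

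*Notation.* We write $|B|$ for the Lebesgue measure of a set and $|x|$ for the Euclidean norm of a vector. Constants in $O(\cdot)$ depend only on the order $k$ of differentiation. Constants in $\lesssim$ may also depend on the number of parameters, the densities, and the orders and bounds of the moments involved. They depend on nothing else in the program.

## 2 A Recursive Programming Language

### 2.1 Syntax and Semantics

We add recursion to the terms of [12]:
$$
\begin{aligned}
M::={}&x\mid\theta_i\mid r\mid +\mid\cdot\mid -\mid{}^{-1}\mid\exp\mid\log\mid\mathbf{sample}_{\mathcal D}\\
&\mid\mathbf{if}\ M<0\ \mathbf{then}\ M\ \mathbf{else}\ M\mid\lambda x.M\mid M\,M\mid\mathbf{rec}\ f\,x.M .
\end{aligned}
$$
Terms are simply typed over $R$ and its subtype $R_{>0}$. Samples have type $R$. Inverse and logarithm accept only $R_{>0}$. That type is produced only by positive constants and parameters, by exp, and by sums, products and inverses of positive terms.

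A *program* is a term of type $R$ whose only free symbols are $\theta_1,\dots,\theta_m$, with $m\ge1$. It runs on a call-by-value environment machine, and a conditional evaluates only the selected branch. Each primitive operation, sample and conditional takes at least one step.

Our statements are local in $\theta$. We therefore fix an open box $\Theta\subseteq\mathbb R^m$ with sides at most 1, on which the parameters of type $R_{>0}$ are positive.

**Assumption 1.** Each distribution in the program has a density that vanishes outside an open interval and is $C^\infty$ on that interval. The density and each of its derivatives are bounded there.

This includes the normal, logistic, exponential and uniform distributions.

Suppose an execution takes $T$ steps, $U$ of which call exp or log. Its *load* is
$$L=2^{T+U^2}\cdot\max\bigl(1,\ |\text{result}|,\ \max_i|i\text{-th sample}|\bigr).$$
A divergent execution has $L=\infty$. Our hypothesis is
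$$\sup_{\theta\in\Theta}\mathbb E_\theta[L^C]<\infty.\tag{Mom$_C$}$$
For $C\ge1$ it makes $F$ well-defined.

Example 1 satisfies (Mom$_C$) for every $C$. Its running time and result are at most linear in a Poisson variable. By Wald's identity, the largest sample has all moments. Hölder's inequality then bounds the moments of $L$.

### 2.2 Problem Statement

We say that $F$ has an *expansion of order $k$* at $\theta$ if
$$F(\theta+h)=Q(h)+o(|h|^k)$$
for a polynomial $Q$ of degree at most $k$ with $Q(0)=F(\theta)$. Order 1 is Fréchet differentiability.

**Problem.**
*Given:* a program satisfying (Mom$_C$).
*Find:* expansions of $F$, and an unbiased estimator of $\nabla F$ with finite variance, at almost every $\theta$.

Exceptional parameters are unavoidable, as $\mathbf{if}\ \theta<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1$ shows. Exponential moments are also unavoidable. The next example is a function of the classical Takagi–Landsberg type.

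**Proposition 1.** There is an absolute constant $c_0>0$ with the following property. For each $k\ge1$, some program with affine arithmetic, uniform samples and results in $[0,1]$ satisfies (Mom$_{c_0k}$), while its objective has an expansion of order $k$ at no point of $(0,1)$.

*Proof.* Put $a=\frac32\,2^{-k}$ and $\mathrm{tent}(x)=\min(2x,2-2x)$. Apply

```
rec go x. if sample_Uniform − a < 0 then go (tent x) else tent x
```

to $\theta$. With probability $(1-a)a^j$ it makes $j$ recursive calls and takes at most $b(j+1)$ steps, for an absolute constant $b$. Thus (Mom$_C$) holds if $a2^{bC}<1$, and $c_0=1/(3b)$ suffices. The objective is
$$F=(1-a)\sum_{j\ge0}a^j\,\mathrm{tent}^{\circ(j+1)}.$$

For a dyadic interval of length $2^{-j}$, let $\Delta_j$ denote the value at its midpoint minus the mean of the values at its ends. The terms with index below $j$ are affine on the interval. Those with index above $j$ vanish at all three points. Hence $\Delta_jF=(1-a)a^j$.

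Suppose $Q$ is an expansion of order $k$ at $\theta$. Choose the intervals inside $[\theta+2^{-j},\theta+3\cdot2^{-j}]$. Since $2^{-jk}=o(a^j)$, we get $\Delta_jQ(\cdot-\theta)\sim(1-a)a^j$. But this quantity equals $-4^{-j}Q''(h_j)/8$ for some $h_j\in[2^{-j},3\cdot2^{-j}]$. So it either vanishes or has exact order $2^{-jq}$ for an integer $q$. As $a$ is not an integer power of 2, this is a contradiction. ∎

### 2.3 Decomposing the Objective

A *path* $\beta$ is a sequence of branch decisions that leads to termination. It determines $T$, $U$ and the distributions sampled. It also determines a circuit that computes the guards and the result $f_\beta$ from $\theta$ and the samples $s$. The typing of positive terms does not refer to guards. Therefore every gate is defined and analytic for all $\theta\in\Theta$ and all real $s$.

We turn the result into one more guard. For an integer $j\ge1$, draw an extra sample $u$ uniformly from $(-2^j,2^j)$, and write $x=(s,u)\in\mathbb R^n$. The *piece* $\alpha=(\beta,j,\pm)$ is the set $A_\alpha$ of pairs $(\theta,x)$ such that:

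- the execution follows $\beta$;
- each $x_i$ lies in the interval of its density $p_i$;
- $0<\pm u<\pm f_\beta(\theta,s)$;
- $2^{j-1}\le\max(1,|x|_\infty)<2^j$.

Define
$$V_\alpha(\theta)=\int 1_{A_\alpha}(\theta,x)\prod_ip_i(x_i)\,dx,\qquad \kappa_\alpha=\pm2^{j+1},\qquad \ell_\alpha=T+U^2+j+m.$$
Under (Mom$_C$) with $C\ge1$, integrating over $u$ and applying Markov's inequality give
$$F=\sum_\alpha\kappa_\alpha V_\alpha,\qquad 0\le V_\alpha\lesssim2^{-C\ell_\alpha}.\tag{1}$$
The series converges absolutely. Paths form a prefix-free set of binary strings, so
$$\#\{\alpha:\ell_\alpha=\ell\}\le2^{\ell+1},\qquad|\kappa_\alpha|\le2^{\ell_\alpha},\qquad n\le\ell_\alpha.\tag{2}$$

When discussing one piece we omit $\alpha$ and put $R=2^\ell$. Membership in $A$ is decided by the signs of $O(\ell)$ *tests*: the guards and the functions needed for the other three conditions. These include $x_i\pm2^j$.

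Let $P(\theta,x)$ be the product of the tests that are not identically zero. It has a circuit with $O(\ell)$ gates, at most $\sqrt\ell$ of which are exp or log. The indicator $1_A$ is locally constant on $\{P\ne0\}$.

Finally, choose $x^0$ with $P(\cdot,x^0)\not\equiv0$, and put
$$Z=\{\theta\in\Theta:P(\theta,x^0)=0\}.$$
This set is null. For $\theta\notin Z$, the zero set of $P(\theta,\cdot)$ is null too.

## 3 Sets Described by Short Computations

**Definition 1.** A set has *size* $\sigma$ if it is a coordinate projection of the solution set of at most $\sigma$ equations in at most $\sigma$ variables, of the following form. Each equation has degree at most 2 in the variables and in the exponentials of a fixed collection of at most $\sqrt\sigma$ of them. The coefficients are arbitrary reals.

Introducing one variable per gate, as in Ben-Or's argument [5], shows that the graph of $P$ has size $O(\ell)$. Here $z=1/a$ becomes $za=1$, and $z=\log a$ becomes $e^z=a$. An inequality costs a constant number of further variables and equations.

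We use three published facts.

**Fact 1** (Khovanskii [13]; see also [11, Section 3]). The common zero set of polynomials of degree at most 4 in $N$ real variables and the exponentials of $r$ of them has at most
$$2^{r(r-1)/2}\,O(1)^N\,O(N)^r\le2^{O(N+r^2)}$$
connected components. In particular, a set of size $\sigma$ has $2^{O(\sigma)}$ components.

**Fact 2** (Wilkie [24]). The real exponential field is o-minimal. Below, *definable* refers to this structure. We use its standard monotonicity, cell decomposition and dimension theory [8].

**Fact 3** (Baur–Strassen [4]). The product of a circuit's Jacobian, or of its transpose, with a vector is computed by a circuit larger by a constant factor. No new exp or log gates are needed.

For $B\subseteq\Theta$, let $B^{+\delta}$ consist of the points of $\Theta$ within sup-distance $\delta$ of some point of $B$.

**Lemma 1.** If $B\subseteq\Theta$ has size $\sigma\ge m$, then $|B^{+\delta}|\le|B|+2^{O(\sigma)}\delta$.

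*Proof.* Thicken $B$ in one coordinate direction at a time. Each intermediate set has size $O(\sigma)$, so it meets every coordinate line in $2^{O(\sigma)}$ intervals. By Fubini's theorem, each of the $m$ thickenings adds measure at most $2^{O(\sigma)}\delta$. ∎

The next lemma is proved in Appendix A.

**Lemma 2 (Short selections).** Let $S\subseteq\mathbb R\times[-1,1]^D$ have size $\sigma$, and let $I$ be its projection to the first coordinate. There is a definable map $\gamma:I\to[-1,1]^D$ whose graph lies in $S$ and which satisfies $\int_I|\gamma'|\le2^{O(\sigma)}$.

Being definable, $\gamma$ is $C^1$ outside a finite set.

## 4 Smoothness of the Objective

### 4.1 Least-Squares Reparameterisation

We need a class of maps that is closed under our construction.

**Definition 2.** A map $\varphi$ on $\Theta\times\mathbb R^n$ is a *$\sigma$-map* if there is a system $\Phi(\theta,x,z)=0$, with $z$ and $\Phi$ of equal dimension, such that:

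1. $\Phi$ has a circuit with at most $\sigma$ inputs and gates, using constants, $+$, $\cdot$, and exponentials of at most $\sqrt\sigma$ inputs;
2. for each $(\theta,x)$ there is exactly one solution $z$, and $D_z\Phi$ is invertible there;
3. $\varphi$ lists some of the coordinates of $(x,z)$, including all those of $x$.

Such a map is smooth, and its graph has size $O(\sigma)$.

Fix a parameter direction $i$. Let $b(\theta,x)\in\mathbb R^n$ minimise
$$|\partial_{\theta_i}\varphi+(D_x\varphi)\,b|.$$
The minimiser is unique because $\varphi$ includes $x$. We call the vector field $\xi=\partial_{\theta_i}+b\cdot\nabla_x$ the *lift* of direction $i$ for $\varphi$.

**Lemma 3.** If $\varphi$ is a $\sigma$-map, then $(\varphi,\xi\varphi)$ is an $O(\sigma)$-map.

*Proof.* Write $w=(x,z)$, and let $\Pi$ be the diagonal projection onto the coordinates listed by $\varphi$. Adjoin unknowns $\dot w,\mu$ and the Lagrange equations
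$$\partial_{\theta_i}\Phi+(D_w\Phi)\dot w=0,\qquad\Pi\dot w+(D_w\Phi)^{\mathsf T}\mu=0.$$
By Fact 3, they have a circuit of size $O(\sigma)$ with the same exponentials.

They form a square linear system in $(\dot w,\mu)$. A solution of the homogeneous system satisfies $\dot w^{\mathsf T}\Pi\dot w=0$, so $\dot x=0$. Invertibility of $D_z\Phi$ then gives $\dot z=0$ and $\mu=0$. Hence the enlarged system has a unique solution and an invertible, block triangular Jacobian. The coordinates of $\dot w$ selected by $\Pi$ are $\xi\varphi$. ∎

### 4.2 Smoothness of One Piece

**Proposition 2.** Let $k\ge1$. For every piece and every $\lambda\ge2^\ell$, there is a set $B\subseteq\Theta$ with $|B|\lesssim1/\lambda$ and the following property. Around each $\theta\in\Theta\setminus B$ there is a cube of radius $\lambda^{-O(1)}$ on which $V$ is $C^k$, with all derivatives up to order $k$ being $\lesssim\lambda^{O(1)}$.

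*Proof.* **Step 1: smoothing.** Fix a smooth $\chi:[0,1]\to[0,1]$ that equals 1 on $[0,\frac13]$ and 0 on $[\frac23,1]$. For $\eta>0$ put
$$\psi=\frac{\eta}{\eta+P^2},\qquad\omega=1_A\,\chi(\psi)\bigwedge_{i=1}^np_i(x_i)\,dx_i,\qquad V_\eta(\theta)=\int_{\{\theta\}\times\mathbb R^n}\omega.$$
The form $\omega$ vanishes near $\{P=0\}$, so it is smooth. It is supported in $\Theta\times[-R,R]^n$. By dominated convergence, $V_\eta\to V$ outside $Z$ as $\eta\to0$.

The map $\varphi^0=(x,\psi)$ is an $O(\ell)$-map, since one equation per gate gives a triangular system with non-zero diagonal. The number $\eta$ enters only as a coefficient. All the bounds below are therefore uniform in $\eta$.

**Step 2: bounding the lifts.** Fix a sequence of $K\le k+1$ parameter directions. For $a=1,\dots,K$, let $\xi_a$ be the lift of the $a$-th direction for $\varphi^{a-1}$, and put
$$\varphi^a=(\varphi^{a-1},\xi_a\varphi^{a-1}).$$
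These are $O(\ell)$-maps by Lemma 3.

Let $H_a=R\lambda^{ca}$, with $c=O(1)$ to be chosen. Let $B_a$ be the set of $\theta\in\Theta$ for which some $x$ satisfies
$$|\varphi^{a-1}(\theta,x)|_\infty\le H_{a-1},\qquad|\xi_a\varphi^{a-1}(\theta,x)|>H_a.\tag{3}$$
This set has size $O(\ell)$.

Restrict $\theta$ to a line in the $a$-th direction, and let $I$ be the slice of $B_a$. Apply Lemma 2 to the values of $\varphi^{a-1}/H_{a-1}$ at solutions of (3). Since these values include $x/H_{a-1}$, we obtain a piecewise $C^1$ choice $x(\theta)$ satisfying (3), with
$$\int_I\Bigl|\frac d{d\theta}\varphi^{a-1}(\theta,x(\theta))\Bigr|\,d\theta\le2^{O(\ell)}H_{a-1}.$$
The velocity $x'(\theta)$ is a competitor in the least-squares problem that defines $\xi_a$. So the integrand exceeds $H_a$ almost everywhere. By Fubini's theorem,
$$|B_a|\le2^{O(\ell)}\lambda^{-c}\le1/\lambda$$
for a suitable $c$.

If $\theta$ avoids all the $B_a$, induction on $a$ gives
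$$|\varphi^K(\theta,x)|_\infty\le H_K\le\lambda^{O(1)}\qquad\text{for all }x\in[-R,R]^n.\tag{4}$$

**Step 3: differentiating the integral.** Let $\xi$ be a smooth field projecting to $\partial_{\theta_i}$, and consider a smooth $n$-form supported in $\Theta\times[-R,R]^n$. The $\theta_i$-derivative of its fibre integral is the fibre integral of its Lie derivative along $\xi$. Indeed, the $x$-component of $\xi$ contributes a divergence, whose integral is zero.

The chosen derivative of $V_\eta$ is therefore the fibre integral of $\mathcal L_{\xi_K}\cdots\mathcal L_{\xi_1}\omega$. Note that $\xi_a$ sends each entry of $\varphi^{a-1}$ to an entry of $\varphi^a$. By the Leibniz rule, our form is a sum of $O(\ell^K)$ terms
$$\pm1_A\,\chi^{(r)}(\psi)\,G\,\prod_{i\in J}p_i^{(r_i)}(x_i)\ \bigwedge_{i\in J}de_i\ \wedge\bigwedge_{i\notin J}p_i(x_i)\,dx_i.$$
Here $|J|$, $r$ and the $r_i$ are at most $K$. Each $e_i$ is an entry of $\varphi^K$, and $G$ is a product of at most $K$ entries.

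Fix $\theta$ satisfying (4), and fix the coordinates $x_i$ with $i\notin J$. Consider the map $(x_i)_{i\in J}\mapsto(e_i)_{i\in J}$. A preimage with non-zero Jacobian is an isolated point of a set of size $O(\ell)$. Each value therefore has at most $2^{O(\ell)}$ such preimages. By the area formula, the absolute Jacobian has integral at most $2^{O(\ell)}(2H_K)^K$ over $[-R,R]^J$.

The scalar factors are $\lesssim H_K^K$. The densities with $i\notin J$ integrate to 1, which is why the dimension causes no further loss. Thus the chosen derivative of $V_\eta$ is $\lesssim\lambda^{O(1)}$ at $\theta$.

**Step 4: removing the smoothing.** Let $E_\eta$ be the union of $Z$ and the sets $B_a$ for all sequences of at most $k+1$ directions. By Lemma 1, there is a $\delta=\lambda^{-O(1)}\le1/\lambda$, independent of $\eta$, with $|E_\eta^{+\delta}|\lesssim1/\lambda$.

Let $B$ consist of $\liminf_{N\to\infty}E_{1/N}^{+\delta}$ and the points within $\delta$ of $\partial\Theta$. Fatou's lemma gives $|B|\lesssim1/\lambda$.

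If $\theta\notin B$, the cube of radius $\delta$ around $\theta$ avoids $E_{1/N}$ for infinitely many $N$. For these $N$, the derivatives of $V_{1/N}$ up to order $k+1$ are $\lesssim\lambda^{O(1)}$ on the cube. By the Arzelà–Ascoli theorem, a subsequence converges in $C^k$. Its limit is $V$. ∎

### 4.3 Summing over Paths

We can now use the improbability of long executions.

**Theorem 1.** For each $k\ge1$ there is a constant $C_k$, depending only on $k$, with the following property. If a program satisfies Assumption 1 and (Mom$_{C_k}$), then $F$ has an expansion $Q_\theta$ of order $k$ at almost every $\theta\in\Theta$. It is obtained by expanding (1) term by term.

Moreover, let $\Lambda\ge1$. For $\theta$ outside a set of measure $\lesssim1/\Lambda$, the coefficients of $Q_\theta$ are $\lesssim\Lambda^{O(1)}$, and
$$|F(\theta+h)-Q_\theta(h)|\lesssim\Lambda^{O(1)}|h|^k\qquad\text{whenever }\theta+h\in\Theta.$$

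*Proof.* Apply Proposition 2 to every piece, with order $k+1$ and $\lambda=8^\ell\Lambda$. By (2), the exceptional sets have total measure $\lesssim1/\Lambda$. Fix $\theta$ outside their union.

Let $c$ bound both exponents in Proposition 2. Put
$$\rho=\lambda^{-c-1},\qquad c'=1+k(c+1),\qquad C_k=3c'.$$
For a given piece, let $Q$ be the Taylor polynomial of $V$ of degree $k$ at $\theta$. For $|h|\le\rho$,
$$|V(\theta+h)-Q(h)|\lesssim\lambda^c|h|^{k+1}\le\lambda^{-1}|h|^k.$$
By (1), everywhere on $\Theta$,
$$V\lesssim8^{-c'\ell}=\Lambda^{c'}\lambda^{-1}\rho^k.$$
So $Q$ obeys this last bound on the ball of radius $\rho$. By equivalence of norms on polynomials, its coefficients of degree $a$ are $\lesssim\Lambda^{c'}\lambda^{-1}\rho^{k-a}$.

For $|h|\ge\rho$, we can therefore bound $V$ and $Q$ separately. For all admissible $h$ we obtain
$$|V(\theta+h)-Q(h)|\lesssim\Lambda^{c'}\lambda^{-1}|h|^k.$$

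By (2), the sum $\sum_\alpha|\kappa_\alpha|/\lambda_\alpha$ is bounded by an absolute constant. Thus $Q_\theta=\sum_\alpha\kappa_\alpha Q_\alpha$ converges coefficientwise and satisfies the stated bounds. Each individual remainder is $o(|h|^k)$, and dominated convergence shows the same for their sum. Finally, let $\Lambda\to\infty$. ∎

In particular, the objective of Example 1 has expansions of all orders at almost every parameter.

The uniformity of the bounds has a consequence for smoothing.

**Corollary 1.** Let $M$ and a family $M_\eta$ use one finite set of distributions satisfying Assumption 1. Suppose they satisfy (Mom$_{C_2}$) with a common bound. If $F_\eta\to F$ almost everywhere, then $\nabla F_\eta\to\nabla F$ in measure on $\Theta$.

*Proof.* Put $D=F_\eta-F$, and let $\mathbf e_i$ be a coordinate vector. By Theorem 1 with $k=2$, outside a set of measure $\lesssim1/\Lambda+h$,
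$$|\partial_iD(\theta)|\lesssim\Lambda^{O(1)}h+\frac{|D(\theta+h\mathbf e_i)|+|D(\theta)|}h.$$
Let $\eta\to0$, then $h\to0$, then $\Lambda\to\infty$. ∎

For instance, add $\eta$ times a fresh logistic sample to the threshold guard of Example 1. This selects the branches with sigmoid probabilities, and the moment bounds are uniform in $\eta$. For $\theta_3\ne0$ the original guards are almost surely non-zero, so the objectives converge. Hence the gradients converge in measure.

## 5 Unbiasedness and Finite Variance

Theorem 1 shows that the gradients of improbable pieces are small. To control variance, the cancellation must also occur within a single sample of the estimator. We arrange this by summing all boundary terms along a random line.

### 5.1 Boundary Terms along a Line

Fix a piece and a coordinate $i$. Write $x=(y,t)$ with $t=x_i$. Expectations $\mathbb E_y$ use the densities of the other coordinates.

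Call $(\theta,y)$ *regular* if, near each zero of $P(\theta,y,\cdot)$ in $[-R,R]$, the function $P$ factors in all its variables as
$$P=(t-\tau(\theta,y))^\mu\cdot(\text{a non-vanishing analytic function}),$$
with $\tau$ analytic. Regular points form an open set.

At a regular point, the slice of $A$ is, up to finitely many points, a union of intervals $(a,b)$ between consecutive zeros in $(-R,R)$. We call these intervals *chords*. There are at most $2^{O(\ell)}$ of them. Define
$$v(\tau)=\frac{\nabla_\theta\tau}{1+|\nabla_y\tau|^2},\qquad Y_i(\theta,y)=\sum_{\text{chords }(a,b)}\bigl(p_i(b)v(b)-p_i(a)v(a)\bigr).\tag{5}$$
Here $p_i$ is extended continuously to the ends of its interval. The denominator in $v$ divides each boundary point among the $n$ coordinate directions.

**Lemma 4.** Almost every $(\theta,y)$ is regular. For almost every $\theta$,
$$\nabla V(\theta)=\sum_{i=1}^n\mathbb E_y[Y_i(\theta,y)].$$

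This is a form of the classical boundary formula. It is proved in Appendix B.1.

### 5.2 Cancellation

For most parameters, two zeros that are close together move at nearly the same speed.

**Lemma 5.** Fix a coordinate $i$, a number $r>0$, and $\lambda\ge2^\ell$. Outside a set of $\theta$ of measure $\lesssim1/\lambda$, the following holds for all $y\in[-R,R]^{n-1}$ with $(\theta,y)$ regular. If $w=\tau-\tau'$ is the difference of two zeros in $(-R,R)$ and $|w|<r$, then
$$|\nabla_\theta w|\le\lambda^{O(1)}\,(r+|\nabla_yw|).$$

*Proof.* It suffices to treat one partial derivative $\partial_{\theta_a}$. Let $H=\lambda^c$, with $c$ to be chosen. To handle multiple zeros, we first move to the level set $P^2=\eta$.

Let $S_\eta$ consist of the tuples $(\theta,y,t,t')$ such that:

- $\theta\in\Theta$, $\ |y|_\infty\le R$, $\ |t|,|t'|<R$, and $|t-t'|<r$;
- $P^2=\eta$ and $\partial_tP\ne0$ at both $(\theta,y,t)$ and $(\theta,y,t')$;
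- $|q_{\theta_a}|>H(r+|q_y|)$, where
$$q=-\frac{\nabla_{\theta,y}P}{\partial_tP}(\theta,y,t)+\frac{\nabla_{\theta,y}P}{\partial_tP}(\theta,y,t').$$

By Fact 3, this set has size $O(\ell)$.

Fix the parameters other than $\theta_a$. Apply Lemma 2 with the bounded coordinates $y/R$, $t/R$, $t'/R$ and $(t-t')/r$. Along the selection, differentiate the two equations $P^2=\eta$. Writing $w=t-t'$, this gives $\dot w=q_{\theta_a}+q_y\cdot\dot y$. The third condition then implies
$$H<|\dot w|/r+|\dot y|.$$
The integral of the right side is at most $2^{O(\ell)}R$. By Fubini's theorem, the projection of $S_\eta$ to $\Theta$ has measure at most $1/\lambda$, for a suitable absolute $c$.

Now suppose that $|\partial_{\theta_a}w|>H(r+|\nabla_yw|)$ for two zeros as in the statement. Near $\tau$ we have $P^2=G^{2\mu}$, where $G$ is $t-\tau$ times a positive analytic function. The solution of $G=\eta^{1/(2\mu)}$ is a simple zero of $P^2-\eta$. By the implicit function theorem, it converges to $\tau$ together with its first derivatives. The same holds for $\tau'$.

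Hence $\theta$ lies in the projection of $S_\eta$ for all small $\eta$. Fatou's lemma bounds the measure of such $\theta$ by $1/\lambda$. ∎

**Proposition 3.** Suppose $V\le\varepsilon$ on $\Theta$, where $0<\varepsilon\le1$, and let $\lambda\ge2^\ell$. Outside a set of $\theta$ of measure $\lesssim1/\lambda$, the following hold for every $i$.

1. For almost every $y$, both $|Y_i|$ and the values $|v|$ at the ends of chords are at most $\lambda^{O(1)}$.
2. $\mathbb E_y|Y_i|\lesssim\lambda^{O(1)}\sqrt\varepsilon$.

*Proof.* Apply Lemma 5 with $\lambda^2$ in place of $\lambda$, for every $i$ and for $r\in\{2R,\sqrt\varepsilon\}$. The exceptional sets have total measure $\lesssim1/\lambda$. Also discard the null set of $\theta$ for which a positive measure of $y$ are irregular.

The constant $2^j$ is always a zero, because $x_i-2^j$ is a test. Comparing a zero $\tau$ with it, using $r=2R$, gives
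$$|\nabla_\theta\tau|\le\lambda^{O(1)}(1+|\nabla_y\tau|).$$
This proves item 1.

For item 2, put $r=\sqrt\varepsilon$ and distinguish chords by their width $w=b-a$.

*Long chords ($w\ge r$).* The density $p_i$ is Lipschitz on the chord, so
$$p_i(a)+p_i(b)\lesssim r^{-1}\int_a^bp_i+r.$$
The expected total mass of the chords is $V(\theta)\le\varepsilon$. Long chords therefore contribute $\lesssim\lambda^{O(1)}(\varepsilon/r+r)$.

*Short chords ($w<r$).* We have the identity
$$v(b)-v(a)=\frac{\nabla_\theta w}{1+|\nabla_yb|^2}+v(a)\,\frac{|\nabla_ya|^2-|\nabla_yb|^2}{1+|\nabla_yb|^2}.$$
If $|\nabla_yw|\le1$, the last fraction has absolute value at most $2|\nabla_yw|$, and Lemma 5 bounds the first term. If $|\nabla_yw|>1$, we use item 1 directly. In both cases,
$$|p_i(b)v(b)-p_i(a)v(a)|\lesssim\lambda^{O(1)}(r+|\nabla_yw|).$$

It remains to integrate $|\nabla_yw|$. Fix all coordinates of $y$ except $y_h$. By the area formula,
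$$\int\sum_{\text{short chords}}|\partial_{y_h}w|\,dy_h=\int_0^rN(z)\,dz,$$
where $N(z)$ counts the chords, over all $y_h$, with width $z$ and $\partial_{y_h}w\ne0$. The right end of each such chord gives an isolated solution $(y_h,t)$ of
$$P(\theta,y,t)=P(\theta,y,t-z)=0.$$
Hence $N(z)\le2^{O(\ell)}$ by Fact 1.

Bound the density of $y_h$ by its supremum, integrate the other densities, and sum over $h$. Short chords then contribute $\lesssim\lambda^{O(1)}r$, which proves item 2. ∎

### 5.3 The Estimator

We estimate the series (1) by one randomly chosen term, following the general method of [21]. Fix a small absolute constant $\zeta\in(0,1)$.

1. Draw $T\ge1$ with probability $(1-\zeta)\zeta^{T-1}$. Execute the program symbolically for $T$ steps, resolving conditionals by fair coins. Return 0 unless it terminates at exactly step $T$. Otherwise this gives a path $\beta$.
2. Draw $j\ge1$ with probability $2^{-j}$, and a fair sign. This selects a piece $\alpha$ with a known probability $\pi_\alpha\ge2^{-O(\ell_\alpha)}$.
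3. Draw $i$ uniformly from $\{1,\dots,n\}$, and draw the other coordinates $y$ from their densities. Return
$$X=\frac{n\,\kappa_\alpha}{\pi_\alpha}\,Y_{\alpha,i}(\theta,y).$$

Formula (5) refers to exact zeros. For *polynomial programs*, meaning those without inverse, exp or log, these need not be computed. We count real arithmetic operations, comparisons, random samples, and evaluations of a density or its derivative at unit cost. The next lemma is proved in Appendix B.2.

**Lemma 6.** For a polynomial program, let $(\theta,y)$ be regular, and let $H\ge2$ bound $|v|$ at the ends of the chords. One can sample $\widehat Y_i$ with
$$\mathbb E[\widehat Y_i\mid y]=Y_i,\qquad|\widehat Y_i-Y_i|\lesssim2^{O(\ell)-\ell^2}H,$$
using $2^{O(T)}\operatorname{poly}(\ell,\log H)$ operations. The procedure does not need to know $H$.

Let $\widehat X$ be the estimator with $\widehat Y$ in place of $Y$. We conclude:

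**Theorem 2.** There is an absolute constant $C_*$ with the following property. Let $d\ge2$, and suppose a program satisfies Assumption 1 and (Mom$_{C_*d}$). Then, for almost every $\theta\in\Theta$,
$$\mathbb E[X]=\nabla F(\theta)\qquad\text{and}\qquad\mathbb E|X|^d<\infty.$$
For each $\Lambda\ge1$, we have $\mathbb E|X|^d\lesssim\Lambda^{O(d)}$ outside a set of measure $\lesssim1/\Lambda$.

For polynomial programs the same statements hold for $\widehat X$. Its expected number of operations is finite for almost every $\theta$.

*Proof.* Apply Proposition 3 to every piece, with $\lambda=8^\ell\Lambda$ and $\varepsilon\lesssim2^{-C_*d\ell}$ from (1). The exceptional sets have total measure $\lesssim1/\Lambda$. Outside them, the two items of that proposition give
$$\mathbb E_y|Y_{\alpha,i}|^d\lesssim\lambda_\alpha^{O(d)}\,2^{-C_*d\ell_\alpha/2}.$$
Using (2),
$$\mathbb E|X|^d=\sum_\alpha\sum_i\Bigl(\frac n{\pi_\alpha}\Bigr)^{d-1}|\kappa_\alpha|^d\,\mathbb E_y|Y_{\alpha,i}|^d\lesssim\Lambda^{O(d)}\sum_\ell2^{O(d\ell)-C_*d\ell/2}.$$
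The last series converges for a large absolute $C_*$, which we also take to be at least $C_1$.

In particular $X$ is integrable. Lemma 4 and the termwise differentiation in Theorem 1 give, for almost every such $\theta$,
$$\mathbb E[X]=\sum_\alpha\kappa_\alpha\sum_i\mathbb E_y[Y_{\alpha,i}]=\sum_\alpha\kappa_\alpha\nabla V_\alpha=\nabla F.$$

For polynomial programs, use Lemma 6 with $H=\lambda^{O(1)}$. Then
$$\mathbb E|\widehat X-X|^d\lesssim\Lambda^{O(d)}\sum_\ell2^{O(d\ell)-d\ell^2}\lesssim\Lambda^{O(d)},$$
and $\widehat X-X$ has mean zero.

Here $\ell=T+j+m$, so the expected cost is at most
$$\sum_{T,j\ge1}\zeta^{T-1}2^{-j}\,2^{O(T)}\operatorname{poly}(T+j+m,\log2\Lambda).$$
This is finite when $\zeta$ is a sufficiently small absolute constant. Letting $\Lambda\to\infty$ completes the proof. ∎

For Example 1, the estimator $\widehat X$ is thus unbiased, has all moments finite and has finite expected cost, at almost every parameter.

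## 6 Related Work

**Smoothing.** Our starting point is [12]. Wagner, Khajwal and Ong [23] later proved convergence of stochastic gradient descent when the smoothing is sharpened during optimisation. Both papers treat programs without recursion. Their guarantees for the unsmoothed objective require the parameters to enter guards through a diffeomorphism. Within that setting they obtain guarantees at every parameter, which cannot hold in ours.

**Differentiability.** Mak, Ong, Paquet and Wagner [18] prove that almost surely terminating programs have densities that are differentiable almost everywhere. Mazza and Pagani [19] prove that automatic differentiation of deterministic recursive programs is correct almost everywhere. These results concern functions before integration, and Proposition 1 shows that almost sure termination does not suffice for expectations. Lee, Yu, Rival and Yang [15] exhibit non-differentiable variational objectives and give sufficient conditions that exclude them. Ehrhard [9] relates derivatives to expected running time for programs with discrete probabilistic choice.

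**Boundary estimators.** Conditioning on all but one sample is the method of smoothed perturbation analysis [10]. Boundary corrections appear in [16] and, for discontinuous financial payoffs, in [14]. Converting boundary terms to volume integrals with a vector field is the basis of [22], [2] and [20]. We use both ideas. ADEV [17] derives unbiased estimators compositionally, while restricting how differentiated values reach conditionals. To our knowledge, no earlier result derives differentiability or finite variance for arbitrary guards and recursion from moment conditions alone.

**Tame geometry.** Integrals of subanalytic functions in a fixed dimension have a detailed structure theory [6]. Recursion requires explicit bounds as the dimension grows. Bounding exceptional parameters by the length of a selected curve follows Yomdin's quantitative Sard theory [25] and related work of D'Acunto and Kurdyka [7]. Combining this with circuit descriptions and reverse-mode differentiation is what keeps Propositions 2 and 3 singly exponential in the running time.

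## 7 Conclusion and Future Directions

Under Assumption 1, sufficiently large moments of the load can replace both guard safety and the absence of recursion, for guarantees at almost every parameter. They give Taylor expansions of the objective and an unbiased gradient estimator of finite variance. Exponential moments of the running time are the correct scale for such a theorem.

Some limitations remain. The constants are large, and we have not evaluated the estimator empirically. Its cost bound covers polynomial programs in unit-cost real arithmetic. Since the objective may be discontinuous, our results do not imply convergence of stochastic gradient descent.

*Future Directions.* It would be useful to determine the least possible $C_1$, and to decide whether the charge $U^2$ can be reduced to $U$. A second question is how to combine our analysis with guard safety, so that safe loops need not pay for exponential moments.

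## A Supplementary Materials for Section 3

*Proof of Lemma 2.* Write $S$ as a projection of $\{Q(\theta,z)=0\}\subseteq\mathbb R\times\mathbb R^N$, where $Q$ is the sum of the squares of the defining equations. For $c\in\mathbb R^N$ and $\varepsilon>0$, put
$$\Gamma_\varepsilon=\{(\theta,z):\nabla_zQ+2\varepsilon(z-c)=0\}.$$
The set of all solutions $(\varepsilon,\theta,z,c)$ is a graph over $(\varepsilon,\theta,z)$, so it has dimension $N+2$. We can therefore fix $c$ whose fibre has dimension at most 2. Then $\dim\Gamma_\varepsilon\le1$ for all but finitely many $\varepsilon$.

For such $\varepsilon$, any coordinate $z_h$, and all but finitely many $a$, the set $\Gamma_\varepsilon\cap\{z_h=a\}$ is finite. Its equations have degree at most 4. By Fact 1, it has at most $K=2^{O(\sigma)}$ points.

For $\theta\in I$, let $z_\varepsilon(\theta)$ be the lexicographically least minimiser of
$$Q(\theta,z)+\varepsilon|z-c|^2.$$
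It is definable in $(\varepsilon,\theta)$, and $(\theta,z_\varepsilon(\theta))\in\Gamma_\varepsilon$. Comparison with a zero $z^*$ of $Q(\theta,\cdot)$ gives
$$|z_\varepsilon-c|\le|z^*-c|,\qquad Q(\theta,z_\varepsilon)\le\varepsilon|z^*-c|^2.$$
By the monotonicity theorem, $z_\varepsilon(\theta)$ converges as $\varepsilon\to0$, and the limit is a zero of $Q(\theta,\cdot)$. Let $\gamma(\theta)$ be its projection to $\mathbb R^D$. This is a definable selection of $S$.

The discontinuities of $(\varepsilon,\theta)\mapsto z_\varepsilon(\theta)$ form a definable set of dimension at most 1, whose frontier is finite. Hence we can remove finitely many points from $I$ so that:

- the remainder is open, and $\gamma$ is $C^1$ there;
- on each compact subinterval of the remainder, $z_\varepsilon$ is continuous for all small $\varepsilon$.

Suppose a coordinate $\gamma_h$ takes the value $a$ with non-zero derivative at $N'$ of the remaining points. Choose disjoint compact intervals around them, at whose ends $\gamma_h-a$ has opposite signs. For small $\varepsilon$ and every $a'$ near $a$, the corresponding coordinate of $z_\varepsilon$ takes the value $a'$ in each interval. Choosing $\varepsilon$ and $a'$ outside their finite exceptional sets gives $N'\le K$.

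The area formula now yields $\int_I|\gamma_h'|\le2K$. Summing over the $D\le\sigma$ coordinates proves the lemma. ∎

## B Supplementary Materials for Section 5

### B.1 Proof of Lemma 4

*Regularity.* Discard the null set of $(\theta,y)$ with $P(\theta,y,\cdot)\equiv0$. For each $\mu\ge1$, the set
$$\{\partial_t^{\mu-1}P=0,\ \partial_t^\mu P\ne0\}$$
is an analytic hypersurface. It is locally a graph over $(\theta,y)$ and has countably many components.

On each component, the functions $P,\dots,\partial_t^{\mu-2}P$ either all vanish identically or have a null common zero set. Discard the projections of these null sets. Over a remaining point, a zero of multiplicity $\mu$ lies on a component of the first kind. Taylor's formula in $t$ then gives the required factorisation.

*The derivative.* We work over the open set $\Theta\setminus Z$. The set $A$ is bounded and meets every coordinate line in boundedly many intervals, so it has finite perimeter. We use the structure and slicing theorems for such sets [1, Chapter 3]. They state that $D1_A=-\nu\,\mathcal H$, where $\mathcal H$ is surface measure on the reduced boundary and $\nu=(\nu_\theta,\nu_x)$ is the outer normal. They also state that each partial derivative of $1_A$ is the integral of the derivatives of its one-dimensional slices.

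The reduced boundary lies in $\{P=0\}$. We claim that $\nu_x\ne0$ almost everywhere on it. Otherwise, by cell decomposition, $\{P=0\}$ contains a $C^1$ hypersurface tangent to every $x$-direction. Then some $P(\theta,\cdot)$ with $\theta\notin Z$ vanishes on an open set, and hence identically. This is a contradiction.

The identity $\nu_\theta=\sum_i\nu_\theta\nu_{x_i}^2/|\nu_x|^2$ therefore gives
$$D_\theta1_A=\sum_i\frac{\nu_\theta\,\nu_{x_i}}{|\nu_x|^2}\,D_{x_i}1_A.$$
Each summand is dominated by $\mathcal H$.

At a regular zero, $\nu$ is proportional to $(-\nabla_{\theta,y}\tau,1)$, so the $i$-th coefficient is $-v(\tau)$. The derivative of a slice is $\sum_{\text{chords}}(\delta_a-\delta_b)$.

Extend the densities from their intervals to $C^1$ functions, which does not change $V$. Integrate the displayed identity against $g(\theta)\prod_ip_i(x_i)$, where $g$ is a test function. This shows that the distributional gradient of $V$ is the integrable function $\sum_i\mathbb E_y[Y_i]$.

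By Proposition 2, $V$ is $C^1$ near almost every point. Its classical gradient therefore agrees with this function almost everywhere. ∎

### B.2 Proof of Lemma 6

Every test is a polynomial of degree $2^{O(T)}$. Its restriction to the line, and the restrictions of its partial derivatives, can be expanded in $t$ with $2^{O(T)}\operatorname{poly}(\ell)$ operations. At a regular point, $P$ is the product of exactly those tests whose restrictions are non-zero.

At a zero of multiplicity $\mu$, regularity gives
$$\nabla_{\theta,y}\tau=-\frac{\nabla_{\theta,y}\partial_t^{\mu-1}P}{\partial_t^\mu P}.$$
Thus each coordinate of $v(\tau)$ is a known rational function of $\tau$.

Sign determination with Thom encodings [3, Chapter 10] orders the real zeros of a univariate polynomial and finds the signs of other polynomials at them. It uses a number of arithmetic operations and comparisons polynomial in the degrees and the number of polynomials. So we can find the multiplicities and the chords. We can also compare $\tau$, or a coordinate of $v(\tau)$, with any real number at cost $2^{O(T)}\operatorname{poly}(\ell)$.

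Put $\delta=2^{-\ell^2}$. By doubling and bisection, locate each coordinate $z$ of $v(\tau)$ in an interval $[a,a+\delta]$. This takes $O(\ell^2+\log H)$ comparisons. Draw $u$ uniformly from that interval and use
$$\widehat z=a+\delta\,1_{\{u<z\}}.$$
This has mean $z$ and error at most $\delta$.

Similarly, locate $\tau$ in an interval $[a,b]$ of length at most $\delta$, inside the closure of the interval of $p_i$. Draw an independent uniform $u\in[a,b]$ and use
$$\widehat p=p_i(a)+(b-a)\,p_i'(u)\,1_{\{u<\tau\}}.$$
This has mean $p_i(\tau)$ and error $\lesssim\delta$.

By independence, $\widehat p\,\widehat v$ has mean $p_i(\tau)v(\tau)$, and its error is $\lesssim\delta H$. Substituting these products into (5), at the $2^{O(T)}$ ends of chords, defines $\widehat Y_i$ with the stated properties. ∎
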